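# Sharp Limits for One-Stage and Prior-Free Simulation Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic simulation selection maximizes the expected discounted value of the project that is chosen after simulation. We determine how much of that value can be lost by fixing the sample sizes in advance, and how much by not knowing the prior distribution. We assume normal output with known variances, no direct sampling costs, and independent priors with nonnegative means. For $k$ alternatives and a discount rate of $\delta$ per replication, let $N=\min\{k,1/\delta\}$. As $N\to\infty$, the worst-case ratio of the optimal value to the best one-stage value is $(\sqrt{8\pi e^3}+o(1))\ln N$. An explicit, non-normal prior attains this ratio. When the alternatives share a variance and a prior, no procedure that lacks the prior can guarantee more than a fraction $(\sqrt{8\pi e}+o(1))/\ln N$ of the optimal value. That bound persists, and is attained, if the procedure is told the optimal value. For prior-free procedures with a fixed decision date, the exact constant is $\sqrt{8\pi/e}$. All three constants come from a sharp inequality for sequential tests of a Brownian drift.

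*Key words:* simulation, ranking and selection, discounting, sequential tests, square-root boundary

---

A manager who is offered a simulation study needs to know what the study is worth before paying for it. The answer depends on how the replications will be allocated, on when the analysis will stop, and on what is believed about the competing designs.

Chick and Gans (2009) measure that worth by the optimal expected discounted reward (OEDR) of a Bayesian selection problem. With several alternatives, they bound the OEDR from below by the value of a one-stage allocation, and they use that bound to decide whether to build a simulation tool. The bound is accurate to about 1% in their examples, which have a normal prior and at most ten alternatives. They leave large numbers of alternatives aside.

This paper asks how far that analysis can be improved. By what factor can sequential sampling beat the one-stage bound? And can the OEDR be approached without asking the manager for a prior? We answer both questions asymptotically, in the worst case over independent priors with nonnegative means, when output is normal with known variances and discounting is the only cost of sampling.

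Section 1 states the model, §2 reviews related work, and §3 records two elementary tools. Section 4 shows that no sequential test of one alternative is efficient for many effect sizes at once, and gives the exact tradeoff. Section 5 constructs a problem for which the one-stage bound is too small by a factor of about $22.47\ln N$. Section 6 proves that no problem in our class is asymptotically worse. It also shows that, for alternatives with a common prior and variance, ignorance of the prior costs a factor of order $\ln N$. The Appendix contains the proofs.

## 1. Problem Description

### 1.1. Standardized Projects

There are $k$ projects, and an option $i=0$ to do nothing and earn zero. Replications of project $i$ are independent and normal, with an unknown mean and a known variance $\sigma_i^2>0$. Replications run one at a time, and each discounts the eventual reward by $e^{-\delta}$. They have no other cost.

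We use the scaling of Chick and Gans. One replication lasts $\delta$ units of time, and the mean of project $i$ is written $s_i\theta_i$, where $s_i=\sigma_i\sqrt\delta$. The scaled cumulative output of project $i$, after it has been simulated for time $t$, is
$$Y_i(t)=\theta_i t+B_i(t),\qquad t=0,\delta,2\delta,\ldots,$$
where the $B_i$ are independent standard Brownian motions.

An instance is *admissible* if the $\theta_i$ are independent, each prior $\nu_i$ has a finite and nonnegative mean, and not all priors are concentrated at zero. The priors are otherwise arbitrary. An admissible instance is *homogeneous* if all projects have the same prior $\nu$ and the same variance. In that case we choose the monetary unit so that $s_i=1$. Throughout,
$$N=\min\{k,1/\delta\},\qquad L=\ln N.$$

### 1.2. Policies and Their Values

A policy chooses replications sequentially, stops at a time $T$, and implements a project $I\in\{0,\ldots,k\}$. It earns zero if it never stops. The OEDR is
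$$V=\sup \mathrm E\big[e^{-T}s_I\theta_I\big].$$
A *one-stage* policy fixes the simulation times $r_1,\ldots,r_k$ in advance. The best such policy earns
$$W=\sup_{r_1,\ldots,r_k}e^{-\sum_i r_i}\,\mathrm E\Big[\max\Big\{0,\ \max_i s_i\mathrm E[\theta_i\mid Y_i(r_i)]\Big\}\Big].$$
This is the lower bound in Lemma 4 of Chick and Gans, optimized over allocations and written for general priors.

Policies may randomize, which changes neither $V$ nor $W$. The Brownian bridges between observations do not depend on $\theta_i$, so a policy can generate them itself. It can therefore run any continuous-time test of a project, provided that the test's duration is rounded up to a multiple of $\delta$.

## 2. Literature Review

Three lines of work bear on our results.

The first is the economic analysis of selection. Gupta and Miescke (1996) and Chick and Inoue (2001) derive allocations from the value of one stage of information. Chick and Gans (2009) introduce discounting, and Chick and Frazier (2012) treat undiscounted sampling costs. Chick et al. (2026) give frequentist procedures that control the sum of sampling and opportunity costs. Our guarantees are instead multiplicative, and they compare a procedure with the Bayes-optimal policy for each prior.

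The second is the search for a rare good population. Lai et al. (2011), Malloy et al. (2013), and Chandrasekaran and Karp (2014) study populations of two types. The closest results are those of Malloy et al. and of Jamieson et al. (2016, Corollary 1), who show that fixed sample sizes cost a logarithmic factor in that setting. Jamieson et al. also adapt to unknown parameters, with bounds that match up to logarithmic factors. Gong and Sellke (2023) allow an arbitrary unknown distribution of means and seek a population near a given quantile. Azevedo et al. (2020) show how heavy tails change the best one-stage design.

A logarithmic benefit from sequential sampling is thus known for two-type problems. We add an upper bound for all admissible instances, its exact constant, and matching bounds for an unknown prior.

The third line is boundary crossing for Brownian motion. Breiman (1967) and Shepp (1967) identify $\pm\sqrt t$ as the critical boundary for a finite mean exit time. Davis (1976) obtains sharp moment inequalities from square-root boundaries. Our Theorem 1 is in that tradition, but we have not found it in the literature.

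The proofs borrow several techniques:

- mixtures of likelihood ratios (Robbins and Siegmund 1970);
- solutions of the heat equation that vanish on a boundary (Lerche 1986);
- threshold rules with a prescribed stopping distribution (Anulova 1980);
- rounding the marginal behavior of an adaptive policy (as in Guha and Munagala 2008);
- a pilot estimate of a quantile (as in Gong and Sellke 2023).

## 3. Preliminaries

Let $G$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. Set
$$\kappa=\frac1{2\phi(1)}=\sqrt{\frac{\pi e}{2}}\approx2.066 .$$

Our estimates use a small $\varepsilon>0$. We then choose $R$ large in terms of $\varepsilon$, and $N$ large in terms of both. The constant $C$ and the constants in $O(\cdot)$ are absolute, while $C_\varepsilon$ and $C_R$ depend only on their subscripts. None of these choices depends on the instance.

For $\theta\sim\nu$, define $v(\nu)=\mathrm E\theta+\mathrm E\min\{\theta^2,|\theta|\}$. If $\mathrm E\theta\ge0$, then $\mathrm E|\theta|\le1+v(\nu)$.

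**Lemma 1.** *Let $\mathrm E\theta\ge0$, let $g:\mathbb R\to[0,1]$ be nondecreasing, and let $x>0$. Then*
$$\mathrm E[\theta g(\theta)]\ge \mathrm E[\theta(g(\theta)-g(0));\ \theta\ge x]\ge0. \tag{1}$$
*If $g\le f$ on $(-\infty,x)$ for a constant $f$, then*
$$\mathrm E[\theta g(\theta)]\ge x\,(\mathrm Eg(\theta)-2f). \tag{2}$$
*In an admissible instance, simulating project $i$ for a time $t\in[1,2]$ and implementing it if $Y_i(t)>0$ earns at least $s_iv(\nu_i)/25$.*

A *serial search* applies the same test to one project after another and implements the first project that is accepted. To simplify the accounting, it pads the accepted project's test with unused replications, up to a fixed length $\bar\ell$.

**Lemma 2.** *In a homogeneous instance, suppose that a test has duration $\ell\le\bar\ell$ and accepts with probability $g(\theta)$, where $\mathrm E[\theta g(\theta)]\ge0$. If $y\ge \mathrm E\ell+\mathrm Eg(\theta)$ and $y>0$, then a serial search of $n$ projects earns at least*
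$$e^{-\bar\ell}\,\frac{1-e^{-ny}}{y}\,\mathrm E[\theta g(\theta)].$$

## 4. A Sharp Testing Inequality for One Alternative

This section concerns one project. Under $\mathrm P_a$, the process $Y$ is a Brownian motion with drift $a$. A stopping time $\tau$, which may use independent randomization, is the time at which the project is discarded. Its *power* is $\beta(a)=\mathrm P_a(\tau=\infty)$.

### 4.1. Efficiency Across Effect Sizes

The classical change-of-measure bound of Wald (1947) is
$$\beta(a)\le \tfrac12a^2\,\mathrm E_0\tau. \tag{3}$$
A test that is tuned to one value of $a$ can nearly attain (3). The next result limits how well one test can do for many values.

**Theorem 1.** *Let $\bar\beta(a)=\sup_{0<a'\le a}\beta(a')$. Every stopping time satisfies*
$$\int_0^\infty\frac{\bar\beta(a)}{a^3}\,da\le\sqrt{\frac{\pi e}2}\ \mathrm E_0\tau. \tag{4}$$
*The constant is the best possible, even if $\bar\beta$ is replaced by $\beta$.*

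Call the ratio of the two sides of (3) the test's efficiency at $a$. Theorem 1 says that the area under the efficiency curve, plotted against $\ln a$, is at most $\sqrt{2\pi e}$.

Straight boundaries achieve less than half of this. The test that stops when $Y_t\le ct-\eta$, for $c,\eta>0$, has $\mathrm E_0\tau=\eta/c$ and $\beta(a)\le2\eta(a-c)^+$. Its integral in (4) is therefore at most $\mathrm E_0\tau$.

### 4.2. The Square-Root Test

Write $Z_t=Y_t/\sqrt t$. Choose $D=D(\varepsilon)\ge1$ so that
$$\int_{\sqrt{D+1}}^\infty(z^2-1)^2\phi(z)\,dz\le\varepsilon^2/e.$$
Given $t_0>0$, set $m=t_0/D$.

The *square-root test* first samples until time $t_0$. It discards the project if $Z_{t_0}\le1$, and otherwise retains it with probability $\min\{1,(Z_{t_0}^2-1)/D\}$. A retained project is discarded as soon as $Y_t\le\sqrt t$.

**Lemma 3.** *For the square-root test and $t\ge t_0$, the density of $Z_t$ on $\{\tau>t\}$ under $\mathrm P_a$ is at most*
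$$\frac mt\,(z^2-1)\,\phi(z-a\sqrt t),\qquad z>1. \tag{5}$$
*With $\alpha=a^+\sqrt t$,*
$$\mathrm P_a(\tau>t)\le\frac mt\big(\phi(1)+\alpha+\alpha^2\big). \tag{6}$$
*For $a>0$, the power satisfies $\beta(a)\ge(1-\varepsilon)m\min\{a^2,1/t_0\}$.*

### 4.3. A Version That Stops and Reports a Score

A selection policy must also stop testing good projects. Set $t_0=\varepsilon/N$ and take a parameter $H\ge\varepsilon^{-2}$. The *checkpoints* are the times $t_0,2t_0,4t_0,\ldots$ that do not exceed $\max\{t_0,H^{-2}\}$. Let $t_1$ be the last checkpoint, and let
$$h(t)=6\sqrt{\ln(1/t)/t}.$$

The *scored test* runs the square-root test and stops at the first checkpoint $t$ at which the project is still retained and $Y_t/t\ge h(t)$. It reports the score $S=Y_{t_0}/t_0$ if $t=t_0$, and $S=h(t)$ if $t>t_0$. If there is no such checkpoint, it stops at $\min\{\tau,t_1\}$ and reports $S=0$. Let $\ell$ be its duration, rounded up to a multiple of $\delta$.

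**Lemma 4.** *The score is stochastically nondecreasing in $a$, and $\ell\le t_1+\delta\le2\varepsilon^4$. Moreover:*

*(a) $\mathrm E_a\ell\le m\big(\phi(1)\ln(t_1/t_0)+C_\varepsilon\big)$ for $a\le H$, and $\mathrm E_a\ell\le CmL$ for all $a$.*

*(b) $\mathrm P_a(S>\max\{0,2a\})\le m$ for all $a$.*

*(c) $\mathrm P_a(S\ge a/4)\ge(1-2\varepsilon)m\min\{a^2,4N\}$ for $a\ge2h(t_1)$.*

## 5. A Sample Simulation Selection Problem

The weight $a^{-3}$ in (4) suggests a prior on which sequential sampling has its largest advantage. A project with mean $a$ pays $a$, so the prior density should be proportional to $a^{-4}$.

**Example 1.** Let $A=\sqrt N\,e^{-\sqrt L}$. Consider the homogeneous instance whose prior has density $|a|^{-4}$ on $A\le|a|\le\sqrt N$ and places its remaining mass at zero. Most projects change nothing, and rare ones produce large gains or losses. The prior is symmetric.

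**Proposition 1.** *In Example 1, as $N\to\infty$,*
$$V\ge\kappa-o(1)\qquad\text{and}\qquad W\le\frac{1+o(1)}{4eL}.$$
*The expected reward with free and immediate perfect information is at least $(\tfrac12-o(1))e^{2\sqrt L}$.*

Theorem 2 below implies that the first two bounds are asymptotic equalities. Suppose that a simulation tool is available immediately, at a fixed price between $0$ and $\kappa$. For large $N$ the tool is worth buying, yet the one-stage bound values it at a vanishing fraction of its price. The perfect-information bound, which is the other bound of Chick and Gans, diverges.

## 6. Multiple Simulated Alternatives

### 6.1. Constraints That Every Policy Obeys

For a given policy, define
$$q_i(a)=\mathrm E[e^{-T}\mathbf 1\{I=i\}\mid\theta_i=a],$$
with the other means drawn from their priors. The policy's value is $\sum_is_i\int aq_i(a)\,\nu_i(da)$. The next lemma transfers Theorem 1 to policies that switch freely among projects.

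**Lemma 5.** *Fix a policy and independent priors with finite, nonnegative means. Let $u_i\ge v(\nu_i)$, let $b_i=R(1+u_i)$, and set $\bar q_i(a)=\sup_{b_i\le a'\le a}q_i(a')$ for $a\ge b_i$. There are $\omega_i,d_i\ge0$, with $\sum_i\omega_i\le4$ and $\sum_id_i\le1+\varepsilon$, such that*
$$\int_{a<b_i}aq_i(a)\,\nu_i(da)\le C_Ru_i\omega_i, \tag{7}$$
$$\bar q_i(a)\le(1+O(\varepsilon))\frac{d_ia^2}{2},\qquad\int_{b_i}^\infty\frac{\bar q_i(a)}{a^3}\,da\le(1+O(\varepsilon))\kappa d_i, \tag{8}$$
$$\sum_i\sup_aq_i(a)\le2N. \tag{9}$$
*If $T$ is deterministic, one can take $\sum_id_i\le e^{-1}+\varepsilon$.*

### 6.2. How Far the One-Stage Bound Can Be Improved

**Theorem 2.** *As $N=\min\{k,1/\delta\}\to\infty$,*
$$\sup\frac VW=\big(\sqrt{8\pi e^3}+o(1)\big)\ln N,$$
*where the supremum is over all admissible instances with the given $k$ and $\delta$. Priors and variances may differ across projects. Example 1 attains the supremum asymptotically.*

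The proof converts any sequential policy into a one-stage policy. It treats $\bar q_i$, scaled down by $4\kappa L$, as the distribution function of a random target effect size for project $i$. It then assigns that project just enough replications to detect its target.

The ratio can be read as $e\cdot 2L\cdot2\kappa$. The factor $e$ is the discounting incurred by waiting for a fixed date. A fixed-size test for an effect $x$ takes time about $2L/x^2$. By (4), a sequential policy can pursue a collection of targets for which the sum of $x^{-2}$ is, in expectation, about $2\kappa$ at most.

### 6.3. Procedures That Do Not Know the Prior

Now consider homogeneous instances. A *prior-free procedure* is a policy that may depend on $k$, $\delta$ and the variance, but not on $\nu$. Its *guarantee* is the infimum, over admissible $\nu$, of its value divided by $V(\nu)$. We compare three best guarantees:

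- $\rho_{\rm date}$, over prior-free procedures with a deterministic decision date $T$;
- $\rho_{\rm free}$, over all prior-free procedures;
- $\rho_{\rm value}$, over procedures that are told the number $V(\nu)$ and nothing else about $\nu$.

Clearly $\rho_{\rm date}\le\rho_{\rm free}\le\rho_{\rm value}$.

**Theorem 3.** *For homogeneous instances, as $N\to\infty$,*
$$\rho_{\rm date}=\frac{\sqrt{8\pi/e}+o(1)}{\ln N},\qquad\rho_{\rm value}=\frac{\sqrt{8\pi e}+o(1)}{\ln N}.$$
*In particular, $\rho_{\rm free}=\Theta(1/\ln N)$. The upper bounds hold even if $\nu$ is known to be symmetric and supported on three points.*

The upper bounds apply to every frequentist procedure. They also apply to any Bayesian procedure that is run with a default prior, or that estimates the prior from its own replications. The procedures that attain the two constants are given in the proof. Both are built on the scored test.

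## 7. Discussion and Conclusions

With many alternatives and slow discounting, the freedom to sample sequentially is worth a factor of order $\ln N$ in the worst admissible instance. Knowledge of the prior is worth a factor of the same order in the worst homogeneous instance.

Both constants come from Theorem 1. A square-root boundary serves a wide range of effect sizes as efficiently as any test can. This gives sequential sampling its greatest advantage when the prior spreads value over many sizes. It also limits a procedure that must guard against every size because it does not know which one is present.

The results have several limitations. They are asymptotic, and we give no rate of convergence. The extremal priors are sparse and non-normal, so they do not conflict with the accuracy that Chick and Gans observe for normal priors. We do not treat direct sampling costs or negative prior means. Finally, Theorem 3 determines the leading constant of $\rho_{\rm free}$ only to within a factor of $e$.

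## Appendix: Mathematical Proofs

**Proof of Lemma 1.** Write $\mathrm E[\theta g(\theta)]=g(0)\mathrm E\theta+\mathrm E[\theta(g(\theta)-g(0))]$. The first term and the second integrand are nonnegative, which gives (1). Inequality (2) follows because $g(0)\le f$ and $\mathrm E[g(\theta);\theta\ge x]\ge\mathrm Eg(\theta)-f$.

The policy in the last claim earns
$$s_ie^{-t}\Big(\tfrac12\mathrm E\theta_i+\mathrm E\big[|\theta_i|\,(\Phi(|\theta_i|\sqrt t)-\tfrac12)\big]\Big).$$
Now use $\Phi(x)-\frac12\ge\frac13\min\{x,1\}$ for $x\ge0$, and $3e^2<25$. □

**Proof of Lemma 2.** Let $\gamma=\mathrm E[e^{-\ell};\text{reject}]\ge1-y$. By independence, the search earns $e^{-\bar\ell}\,\mathrm E[\theta g(\theta)]\sum_{j=0}^{n-1}\gamma^j$. The sum is at least $(1-e^{-ny})/y$. □

**Proof of Theorem 1.** Assume $\mathrm E_0\tau<\infty$.

*Step 1: a potential function.* Set $w(z)=0$ for $z\le1$, and
$$w(z)=(z^2-1)\int_1^z\frac{1/\phi(s)-s/\phi(1)}{(s^2-1)^2}\,ds,\qquad z>1.$$
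The numerator is nonnegative because $s\phi(s)\le\phi(1)$, and it has a double zero at $s=1$. Hence $w\ge0$, and $w$ has a locally Lipschitz derivative. For $z>1$,
$$\phi(z)\big[(z^2-1)w'(z)-2zw(z)\big]=1-z\phi(z)/\phi(1).$$
Differentiating gives $w''-zw'+2w=2\kappa$. By l'Hôpital's rule, $w(z)\sim1/(z^3\phi(z))$ as $z\to\infty$. In particular, $\mathrm Ew(G)<\infty$.

Let $F(y,t)=t\,w(y/\sqrt t)$. Off the curve $y=\sqrt t$,
$$F_t+\tfrac12F_{yy}=\kappa\,\mathbf 1\{y>\sqrt t\}\le\kappa.$$
Itô's formula applies to $t\,w(Z_t)$ because $w'$ is absolutely continuous. Apply it from a time $s\in(0,t)$ to $(\tau\vee s)\wedge t$. Localization and Fatou's lemma give
$$\mathrm E_0[F(Y_t,t);\tau>t]\le s\,\mathrm Ew(G)+\kappa\,\mathrm E_0\tau .$$
Letting $s\downarrow0$ removes the first term on the right.

*Step 2: the inequality for $\beta$.* Fix $a_0>0$ and let $M_t=\int_{a_0}^\infty x^{-3}e^{xY_t-x^2t/2}\,dx$. A change of measure gives
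$$\mathrm E_0[F(Y_t,t);\tau>t]=\int_{a_0}^\infty a^{-3}\,\mathrm E_a\Big[\frac{F(Y_t,t)}{M_t};\ \tau>t\Big]\,da.$$
Completing the square,
$$\sqrt t\,\phi(Z_t)M_t=\int_{a_0}^\infty x^{-3}\sqrt t\,\phi\big(\sqrt t\,(x-Y_t/t)\big)\,dx.$$
Under $\mathrm P_a$ with $a>a_0$, we have $Y_t/t\to a$ almost surely, so this expression tends to $a^{-3}$. The asymptotics of $w$ show that $\sqrt t\,\phi(Z_t)F(Y_t,t)$ has the same limit. Thus $F(Y_t,t)/M_t\to1$. Apply Fatou's lemma as $t\to\infty$, and then let $a_0\downarrow0$. This proves (4) with $\beta$ in place of $\bar\beta$.

*Step 3: the monotone envelope.* Fix $\eta>0$ and replace $\tau$ by the next strictly larger multiple of $\eta$. This preserves $\beta$ and adds at most $\eta$ to the mean.

Choose $c_1,c_2,\ldots\in[-\infty,\infty]$ successively, so that $\tau^*=\inf\{j\eta:j\ge1,\ Y_{j\eta}\le c_j\}$ has the same law as $\tau$ under $\mathrm P_0$. This is possible because $Y_{j\eta}$ has no atoms. We claim that, for all $j$ and $y$,
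$$\mathrm P_0(\tau>j\eta,\ Y_{j\eta}>y)\le\mathrm P_0(\tau^*>j\eta,\ Y_{j\eta}>y). \tag{10}$$
This is clear for $j=0$. If it holds for $j$, it remains true with $Y_{(j+1)\eta}$ in place of $Y_{j\eta}$, since the increment is independent of the past. The left side of (10) at $j+1$ is therefore at most
$$\min\big\{\mathrm P_0(\tau>(j+1)\eta),\ \mathrm P_0(\tau^*>j\eta,\ Y_{(j+1)\eta}>y)\big\}.$$
By the choice of $c_{j+1}$, this minimum is the right side of (10) at $j+1$.

For $a>0$ the likelihood ratio is increasing in $Y_{j\eta}$, so (10) gives $\mathrm P_a(\tau>j\eta)\le\mathrm P_a(\tau^*>j\eta)$. Hence $\beta\le\beta^*$, where $\beta^*$ is the power of $\tau^*$. A pathwise coupling shows that $\beta^*$ is nondecreasing, so $\bar\beta\le\beta^*$. Apply Step 2 to $\tau^*$ and let $\eta\downarrow0$.

*Step 4: sharpness.* This step uses Lemma 3, whose proof does not use the theorem. Run the square-root test until a time $t^*>t_0$. If the project is still retained, discard it at the first time $t^*+s$ at which
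$$Y_{t^*+s}-Y_{t^*}\le s/\sqrt{t^*}-\sqrt{t^*}.$$
This second phase has mean duration $t^*$ under $\mathrm P_0$. By (6),
$$\mathrm E_0\tau\le t_0+m\phi(1)\big(\ln(t^*/t_0)+1\big).$$
For $1/(\varepsilon\sqrt{t^*})\le a\le1/\sqrt{t_0}$, the second phase lasts forever with probability $1-e^{-2(a\sqrt{t^*}-1)}\ge1-\varepsilon$. So $\beta(a)\ge(1-2\varepsilon)ma^2$ on that interval, and
$$\int_0^\infty\beta(a)a^{-3}\,da\ge(1-2\varepsilon)m\big(\tfrac12\ln(t^*/t_0)+\ln\varepsilon\big).$$
Let $t^*\to\infty$ and then $\varepsilon\downarrow0$. The ratio of the two bounds tends to $1/(2\phi(1))=\kappa$. □

**Proof of Lemma 3.** With $z=y/\sqrt t$, let
$$U(y,t)=m\,\partial_y^2\big[t^{-1/2}\phi(y/\sqrt t)\big]=mt^{-3/2}(z^2-1)\phi(z).$$
This function solves $U_t=\frac12U_{yy}$, is bounded for $t\ge t_0$, and vanishes on $y=\sqrt t$.

Start a driftless Brownian motion at time $t_0$ from a density $f$ on $(\sqrt{t_0},\infty)$, and kill it on that boundary. By time reversal, its density at time $t$ is
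$$\mathrm E\big[f(y+B_{t-t_0});\ y+B_s>\sqrt{t-s}\ \text{ for all } s\le t-t_0\big].$$
If $f=U(\cdot,t_0)$, optional stopping of the bounded martingale $U(y+B_s,t-s)$ shows that this density is $U(y,t)$ for $y>\sqrt t$.

Under $\mathrm P_0$, the density of the retained $Y_{t_0}$ is at most $U(\cdot,t_0)$, with equality where $0<z^2-1\le D$. Its density at time $t$ is therefore $U(\cdot,t)-\Delta_t$ on $y>\sqrt t$, where $\Delta_t$ is also a killed density and $0\le\Delta_t\le U(\cdot,t)$. Multiplying by $e^{ay-a^2t/2}$ gives (5).

The integral of (5) is $(m/t)\psi(a\sqrt t)$, where $\psi(\alpha)=\mathrm E[(G+\alpha)^2-1;\ G+\alpha>1]$. The function $\psi$ is increasing, $\psi(0)=\phi(1)$, and $\psi'(\alpha)\le2\mathrm E(G+\alpha)^+\le1+2\alpha$ for $\alpha\ge0$. This gives (6).

The martingale $Y_t^2-t$ vanishes on the boundary, so $\int(y^2-t)\Delta_t(y)\,dy$ is constant in $t$. By the choice of $D$, it is at most $m\varepsilon^2/e$.

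Let $0<a\le t_0^{-1/2}$. The quantity $\int\Delta_t(y)e^{ay-a^2t/2}\,dy$ is the surviving mass of a killed process with drift $a$, so it is nonincreasing in $t$. At $t=a^{-2}$, the Cauchy–Schwarz inequality bounds it by
$$\Big(\int(z^2-1)\Delta_t\,dy\Big)^{1/2}\Big(\int_{z>1}\frac{U\,e^{2z-1}}{z^2-1}\,dy\Big)^{1/2}\le\Big(\frac{m\varepsilon^2}{et}\Big)^{1/2}\Big(\frac{me}t\Big)^{1/2}=\varepsilon ma^2.$$
Since $(m/t)\psi(a\sqrt t)\to ma^2$ as $t\to\infty$, we obtain $\beta(a)\ge(1-\varepsilon)ma^2$. The power is nondecreasing by coupling, which covers larger $a$. □

**Proof of Lemma 4.** Fix the noise and the randomization. Raising $a$ can only delay discarding and advance the scoring checkpoint. Since $h$ is decreasing, the score cannot fall. The bound on $\ell$ is immediate.

(a) We have $\mathrm E_a\ell\le t_0+\delta+\int_{t_0}^{t_1}\mathrm P_a(\tau>t)\,dt$ and $t_0+\delta\le C_\varepsilon m$. If $a\le H$ and $t_1>t_0$, then $\alpha\le1$ throughout the integral. By (6), the integral is at most $m(\phi(1)\ln(t_1/t_0)+3)$.

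It remains to bound $\mathrm E_a\ell$ for $a>H$. Let $\Lambda=6\sqrt{\ln(1/t_0)}$. The test runs between checkpoints $t$ and $2t$ only if $\tau>t$ and $Z_t<\Lambda$. By (5), that interval contributes at most
$$m\,\mathrm E\big[(G+a\sqrt t)^2;\ 1<G+a\sqrt t<\Lambda\big].$$
This is at most $m(1+a^2t)$ if $a\sqrt t\le2\Lambda$, and at most $m\Lambda^2\Phi(-\Lambda)\le m$ otherwise. There are $O(L)$ checkpoints, and the terms $a^2t$ sum to at most $8\Lambda^2=O(L)$.

(b) Suppose that a score $S>2a$ is reported at checkpoint $t$. Then $Y_t/t>2a$, so
$$Z_t-a\sqrt t>Z_t/2\ge3\sqrt{\ln(1/t)}.$$
By (5), this has probability at most $(m/t)\,\mathrm E[4G^2;\ G>3\sqrt{\ln(1/t)}]\le Cmt^2$. The sum over checkpoints is at most $m$.

(c) Let $t$ be the first checkpoint with $h(t)\le a/2$. On the event $\{\tau=\infty,\ Y_t/t\ge a/2\}$, a score is reported by time $t$. If $t=t_0$, then $S\ge a/2$. Otherwise $S\ge h(t)\ge h(t/2)/2>a/4$.

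Put $x=a\sqrt t/2\ge6\sqrt{\ln(1/t)}$. By (5),
$$\mathrm P_a(\tau>t,\ Y_t/t<a/2)\le(m/t)\,x^2\Phi(-x)\le m.$$
Subtract this from the power bound of Lemma 3, and use $\min\{a^2,4N\}\ge1/\varepsilon$. □

**Proof of Proposition 1.** *The sequential value.* Use a serial search with the scored test and $H=A/L$, accepting when $S>0$. Then $2h(t_1)\le A$ and $\ln(t_1/t_0)=(2+o(1))\sqrt L$. Also $\mathrm P(\theta\ne0)\le A^{-3}=o(m)$.

By Lemma 4(a,b), Lemma 2 applies with $y=(2+o(1))\phi(1)m\sqrt L$, and $ky\to\infty$. By (1) and Lemma 4(b,c),
$$\mathrm E[\theta g(\theta)]\ge(1-3\varepsilon)m\int_A^{\sqrt N}\frac{da}a=(1-3\varepsilon)m\sqrt L.$$
Thus $V\ge(1-O(\varepsilon))\kappa$, and $\varepsilon$ is arbitrary.

*The one-stage value.* Let $\eta=L^{-2}$ and $K=\eta A^2$, so that $\ln K\sim L$. Consider a project that is simulated for a time $r>0$. Let $\mu$ be its posterior mean, and let $\Lambda_a=e^{aY_r-a^2r/2}$. The atom at zero has mass at least $1/2$, and $K\int_A^\infty a^{-3}da=\eta/2$. Hence
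$$\begin{aligned}\mathrm E(\mu-\eta)^+&=\mathrm E_0\Big(\int(a-\eta)\Lambda_a\,\nu(da)\Big)^+\le\mathrm E_0\Big(\int_A^{\sqrt N}a^{-3}(\Lambda_a-K)\,da\Big)^+\\&\le\int_0^\infty a^{-3}\,\mathrm P_a(\Lambda_a>K)\,da\\&=\frac r{2\ln K}\int_0^\infty s^{-3}\,\Phi\Big(\sqrt{\tfrac12\ln K}\,\big(s-\tfrac1s\big)\Big)\,ds.\end{aligned}$$
The last integral does not depend on $r$, and it tends to $1/2$ by dominated convergence. An unsampled project has posterior mean zero. A one-stage policy with total time $z$ therefore earns at most
$$e^{-z}\Big(\eta+\frac{(1+o(1))z}{4L}\Big)\le\frac{1+o(1)}{4eL}.$$

*Perfect information.* Use only $\lfloor N\rfloor$ projects, and count the outcomes in which exactly one mean is nonzero. Since $N\,\mathrm P(\theta\neq0)\to0$, these outcomes contribute $(1-o(1))N\,\mathrm E\theta^+=(1-o(1))N/(2A^2)$. □

**Proof of Lemma 5.** Let $\zeta$ be an independent exponential variable with mean 1. Let $\mathcal I_i=\{I=i,\ T\le\zeta\}$, and let $\tau_i$ be the time spent on project $i$ in replications that end by $\min\{T,\zeta\}$. Then $q_i(a)=\mathrm P(\mathcal I_i\mid\theta_i=a)$, the events $\mathcal I_i$ are disjoint, and $\sum_i\tau_i\le\zeta$.

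Regard $\zeta$, the policy's randomization and the paths of all other projects as randomization that is available at time zero. Then $\tau_i$ is a stopping time for $Y_i$, and $\mathcal I_i$ is determined at $\tau_i$. Below, $\mathrm E_a$ conditions on $\theta_i=a$. Define
$$\omega_i=\mathrm P(\mathcal I_i)+\mathrm E[(1+\zeta)\tau_i],\qquad d_i=\mathrm E\tau_i+\varepsilon\,\mathrm P(\mathcal I_i).$$
These have the stated sums. If $T$ is deterministic, we may replace $\tau_i$ by $\tau_i\mathbf 1\{T\le\zeta\}$, and then $\sum_i\mathrm E\tau_i\le Te^{-T}\le e^{-1}$.

*Proof of (7).* If $u_i\ge1/2$, the left side is at most $b_i\mathrm P(\mathcal I_i)\le3Ru_i\omega_i$. Otherwise $b_i\le2R$ and $\nu_i([-1,1])\ge1/2$. Some $x\in[-1,1]$ then satisfies
$$q_i(x)+\mathrm E_x[(1+\zeta)\tau_i]\le2\omega_i.$$
Let $p_a$ be the density of the data stopped at $\tau_i$. The squared Hellinger distance is at most the relative entropy, so
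$$\int(\sqrt{p_a}-\sqrt{p_{a'}})^2\le\tfrac12(a-a')^2\,\mathrm E_{a'}\tau_i. \tag{11}$$
The same holds conditionally on $\zeta$. Using $p_0\le2p_x+2(\sqrt{p_0}-\sqrt{p_x})^2$ and $\tau_i\le\zeta$, we get $\mathrm E_0[\tau_i\mid\zeta]\le(2+\zeta)\mathrm E_x[\tau_i\mid\zeta]$. Hence $\mathrm E_0\tau_i\le4\omega_i$.

Now (11) and the triangle inequality in $L^2$ give $|\sqrt{q_i(a)}-\sqrt{q_i(0)}|\le|a|\sqrt{2\omega_i}$ for every $a$. Taking $a=x$ shows that $q_i(0)\le8\omega_i$. It follows that
$$-8\omega_i\min\{1,|a|\}\le q_i(a)-q_i(0)\le\omega_i(8|a|+2a^2).$$
Split the left side of (7) as
$$q_i(0)\,\mathrm E[\theta_i;\theta_i<b_i]+\mathrm E\big[\theta_i(q_i(\theta_i)-q_i(0));\ \theta_i<b_i\big].$$
The first term is at most $8\omega_i\mathrm E\theta_i$. In the second, use the lower bound for $\theta_i<0$ and the upper bound for $0\le\theta_i<2R$. The total is at most $C_R\,\omega_iv(\nu_i)$.

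*Proof of (8).* By Markov's inequality, $\mathrm P(|\theta_i|>\varepsilon b_i)\le1/(\varepsilon R)\le\varepsilon$. So some $x$ with $|x|\le\varepsilon b_i$ satisfies
$$\mathrm E_x\tau_i+\varepsilon q_i(x)\le d_i/(1-\varepsilon).$$
Define a test for the process $\tilde Y_t=Y_i(t)-xt$. Off $\mathcal I_i$ it stops at $\tau_i$. On $\mathcal I_i$ it continues until $\tilde Y_{\tau_i+s}-\tilde Y_{\tau_i}\le s-\varepsilon$.

When $\tilde Y$ has no drift, the mean duration of this test is $\mathrm E_x\tau_i+\varepsilon q_i(x)$. For $a\ge b_i$, its power satisfies
$$\beta(a-x)=q_i(a)\big(1-e^{-2\varepsilon(a-x-1)}\big)\ge(1-\varepsilon)q_i(a).$$
Thus $\bar q_i(a)\le\bar\beta(a-x)/(1-\varepsilon)$. Since $0<a-x\le(1+\varepsilon)a$, the two claims follow from (3) and (4).

*Proof of (9).* The event $\mathcal I_i$ requires that, by time $\zeta$, project $i$ has completed a first replication or has been implemented without one. The probability of this requirement does not depend on $\theta_i$. At most $\min\{k,1+\zeta/\delta\}$ projects meet it, and that number has mean at most $N+1$. □

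**Proof of Theorem 2.** Note that $4e\kappa=\sqrt{8\pi e^3}$. Proposition 1 gives the lower bound on the supremum.

For the upper bound, fix an admissible instance and a policy. By Lemma 1, $W>0$ and $u_i=25W/s_i$ satisfies $u_i\ge v(\nu_i)$. By (7), the policy's value is at most $100C_RW+\Gamma$, where
$$\Gamma=\sum_is_i\int_{a\ge b_i}aq_i(a)\,\nu_i(da).$$
It suffices to prove that $\Gamma\le(1+O(\varepsilon))\,4e\kappa LW$.

*A randomized one-stage policy.* Let $0<\lambda\le\lambda_0=1/(4\kappa L)$. Draw independent targets $X_i\in[b_i,\infty]$ with $\mathrm P(X_i\le a)=\lambda\bar q_i(a+)$ for finite $a\ge b_i$. By (8) and (9),
$$\sum_i\mathrm EX_i^{-2}=2\lambda\sum_i\int_{b_i}^\infty\frac{\bar q_i(a)}{a^3}\,da\le(1+O(\varepsilon))2\kappa\lambda,\qquad\sum_i\mathrm P(X_i<\infty)\le2N\lambda. \tag{12}$$
Ignore project $i$ if $X_i=\infty$. Otherwise let $y_i=\min\{X_i^2,N\}$, and simulate the project for the time $r_i$ obtained by rounding
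$$\frac{2\ln y_i}{(1-2\varepsilon)^2X_i^2}$$
up to a multiple of $\delta$. *Flag* the project if $Y_i(r_i)/r_i\ge(1-\varepsilon)X_i$. When all sampling is complete, implement the flagged project of lowest index, if there is one. Given the targets, this is a one-stage policy, so it earns at most $W$.

*Time and error probabilities.* Since $X_i\ge R$, each $r_i\le\varepsilon$. By (12) and $\delta N\le1$, we have $\sum_i\mathrm Er_i\le1+O(\varepsilon)$.

Given a finite $X_i$, the flagging probability increases with $\theta_i$. It is at least $1-\varepsilon$ when $\theta_i\ge X_i$, and at most $1/y_i\le\varepsilon$ when $\theta_i\le\varepsilon X_i$. Let $f_i=\mathrm E[1/y_i;\ X_i<\infty]$. Because $1/y_i\le X_i^{-2}+1/N$, (12) gives $\sum_if_i\le7\lambda$.

Let $p_i$ be the probability that project $i$ is flagged, and let $\gamma_i=\mathrm E[\theta_i;\ i\text{ flagged}]$. Inequality (1), applied conditionally on $X_i$, and inequality (2) give
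$$\gamma_i\ge(1-2\varepsilon)\lambda\int_{a\ge b_i}aq_i(a)\,\nu_i(da),\qquad\gamma_i\ge\varepsilon b_i(p_i-2f_i). \tag{13}$$

*The value.* By independence, the policy earns
$$\sum_is_i\,\mathrm E[e^{-r_i}\theta_i;\ i\text{ flagged}]\ \mathrm E\big[e^{-\sum_{j\ne i}r_j};\ \text{no }j<i\text{ is flagged}\big].$$
The first expectation is at least $e^{-\varepsilon}\gamma_i$, because $\mathrm E[\theta_i;\ i\text{ flagged}\mid X_i]\ge0$. By Jensen's inequality, the second is at least $e^{-1-O(\varepsilon)}-\sum_jp_j$. Therefore
$$W\ge(1-O(\varepsilon))\,e^{-1}\sum_is_i\gamma_i\qquad\text{whenever }\sum_jp_j\le\varepsilon. \tag{14}$$

The sum $\sum_jp_j$ is proportional to $\lambda$. If it exceeded $\varepsilon$ at $\lambda_0$, we could choose $\lambda<\lambda_0$ to make it equal $\varepsilon$. Since $s_ib_i\ge25RW$, (14) and the second part of (13) would then give
$$W\ge\tfrac13\,\varepsilon\,(25RW)(\varepsilon-14\lambda_0)>W,$$
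which is impossible. So (14) holds at $\lambda_0$. The first part of (13) now yields $W\ge(1-O(\varepsilon))\,\Gamma/(4e\kappa L)$. □

**Proof of Theorem 3.** Note that $4\kappa=\sqrt{8\pi e}$ and $4\kappa/e=\sqrt{8\pi/e}$.

*Step 1: a family of hard priors.* For $R\le a\le\sqrt N/L$, let $\nu_{a,p}$ place mass $p$ at each of $\pm a$ and the rest at zero. Assume that $4p\le\varepsilon^2/N$.

Consider the test that rejects when $Y_t\le at/2-\varepsilon/a$, and accepts if this has not happened by time $\varepsilon$. Its mean duration under $\mathrm P_0$ is at most $2\varepsilon/a^2+\delta$, and $\delta\le\varepsilon^2/a^2$. Its acceptance probabilities satisfy $g(a)\ge1-e^{-\varepsilon}$ and
$$g(-a)\le g(0)\le\mathrm P\big(\sqrt\varepsilon\,G>a\varepsilon/2-\varepsilon/a\big)\le\varepsilon^2/a^2.$$
Lemma 2 applies with $y=(2\varepsilon+3\varepsilon^2)/a^2$, and $ky\ge2\varepsilon L^2$. Hence
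$$V(\nu_{a,p})\ge(1-O(\varepsilon))\,pa^3/2. \tag{15}$$

*Step 2: the upper bounds.* The function $p\mapsto V(\nu_{a,p})$ is continuous, because rewards are bounded by $a$ and the joint prior is continuous in total variation. It vanishes at $p=0$ and is at least $2pa/25$ by Lemma 1. So for a small enough $V_0>0$, every $a$ in the range has a $p$ with
$$V(\nu_{a,p})=V_0,\qquad 4p\le\varepsilon^2/N,\qquad 2k^2p\le\varepsilon.$$

A procedure that is told $V_0$ uses the same policy for all of these priors. Let $Q=\sum_iq_i$ for that policy, computed with the other means equal to zero. Under $\nu_{a,p}$, the other means are all zero except with probability at most $2kp$. The policy therefore earns at most $pa(Q(a)+\varepsilon)$.

If the procedure has guarantee $\rho>0$, then (15) gives $Q(a)+\varepsilon\ge(1-O(\varepsilon))\rho a^2/2$. Multiply by $a^{-3}$ and integrate over $[R,\sqrt N/L]$. Apply (8) with all priors concentrated at zero and $u_i=0$. This gives
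$$(1-O(\varepsilon))\,\frac{\rho L}4\le(1+O(\varepsilon))\,\kappa\sum_id_i+\varepsilon .$$
The two bounds on $\sum_id_i$ in Lemma 5 give the two upper bounds.

*Step 3: the common part of the two procedures.* Fix an admissible $\nu$, and write $V=V(\nu)$ and $v=v(\nu)$. Let $T_0$ be $1+4\varepsilon$, rounded up to a multiple of $\delta$.

With probability $\varepsilon$, each procedure runs the one-project policy of Lemma 1 for time $T_0$. Otherwise it runs a pilot and then a search. We show below that the search has nonnegative value for every pilot outcome. If $v>VL^{-3/4}$, the first branch alone earns at least $\varepsilon VL^{-3/4}/25$, which exceeds both claimed guarantees. So assume that $v\le VL^{-3/4}$.

Set $u=VL^{-1/4}\ge v\sqrt L$, and let
$$b=R(1+u),\qquad J=\mathrm E[\theta\min\{\theta^2,4N\};\ \theta\ge b].$$
Lemma 5 gives $V\le4C_Ru+(1+O(\varepsilon))J/2$, so
$$J\ge(2-O(\varepsilon))V. \tag{16}$$

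The pilot simulates $\lceil\varepsilon^{-2}\rceil$ projects, each for time $\varepsilon^3$ rounded up, and then sets them aside. It takes time at most $2\varepsilon$. Let $H$ be the largest of $\varepsilon^{-2}$ and their sample means. Call the pilot *good* if
$$\nu((H,\infty))\le\varepsilon\qquad\text{and}\qquad H\le C_\varepsilon(1+v).$$
Each sample mean reaches the upper $\varepsilon$-quantile of $\nu$ with probability at least $\varepsilon/2$. So the first condition fails with probability at most $(1-\varepsilon/2)^{1/\varepsilon^2}\le\varepsilon$. For a suitable $C_\varepsilon$, Markov's inequality gives the same bound for the second.

Both searches apply the scored test with this $H$ to fresh projects. Condition on a good pilot. Since $t_1\ge\max\{t_0,H^{-2}/2\}$,
$$2h(t_1)\le CH\sqrt{\min\{L,\ln(2H^2)\}}\le R(1+v\sqrt L)\le b.$$
The middle inequality follows by treating $v\le1$ and $v>1$ separately. Thus Lemma 4(c) applies to every $a\ge b$.

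By Lemma 4(a), there is an absolute constant $C_0$ such that
$$\mathrm E\ell\le x:=(1+C_0\varepsilon)\,m\phi(1)L.$$
Here $x\to0$, $m/x\to0$ and $kx\to\infty$. By (16),
$$mJ/x\ge(1-O(\varepsilon))\,4\kappa V/L. \tag{17}$$
Let $g(a)=\mathrm P_a(S\ge b/4)$ and $p=\mathrm Eg(\theta)$. By Lemma 4(b), $g\le m$ on $(-\infty,b/8)$.

*Step 4: the search when $V$ is known.* The procedure computes $b$ and runs a serial search that accepts when $S\ge b/4$. Its value is nonnegative for every pilot outcome, by (1). After a good pilot, apply Lemma 2 with $y=x+p$.

If $p\le\varepsilon x$, then (1) and Lemma 4(c) give $\mathrm E[\theta g(\theta)]\ge(1-3\varepsilon)mJ$. The search earns at least $(1-O(\varepsilon))mJ/x$, and (17) applies.

If $p>\varepsilon x$, then $p\ge4m$, and (2) gives $\mathrm E[\theta g(\theta)]\ge bp/16$. Since $y\le2p/\varepsilon$, the search earns at least $\varepsilon b/64\ge\varepsilon VL^{-1/4}/64$. This exceeds $4\kappa V/L$.

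The branching, the pilot's delay and the chance of a bad pilot together cost a factor of $1-O(\varepsilon)$. This proves the lower bound on $\rho_{\rm value}$.

*Step 5: the search with a fixed date.* Test $n=\lfloor1/x\rfloor$ fresh projects in turn, obtaining scores $S_i$ and durations $\ell_i$. Enough projects are available because $kx\to\infty$. At time $T_0$, implement project $i$ if:

- $S_i$ is positive and is the highest score, with ties going to the lowest index; and
- $\sum_{j\ne i}\ell_j\le1+\varepsilon$.

The second condition ensures that all tests finish by $T_0$. If the tests are unfinished at $T_0$, or no project qualifies, do nothing. This procedure uses neither $V$ nor $b$.

Let $g_i(a)$ be the probability of implementing project $i$ when $\theta_i=a$. The two conditions involve project $i$ only through $S_i$. So $g_i$ is nondecreasing, and $g_i(0)\le m$. By (1), the value is nonnegative for every pilot outcome.

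After a good pilot, $\sum_j\ell_j$ has mean at most 1 and variance at most $2\varepsilon^4$. It exceeds $1+\varepsilon$ with probability at most $2\varepsilon^2$.

Suppose that $np\le\varepsilon$. For $a\ge b$,
$$g_i(a)\ge(1-\varepsilon-2\varepsilon^2)\,\mathrm P_a(S\ge a/4).$$
By (1), Lemma 4(c) and (17), the value is at least
$$(1-O(\varepsilon))\,e^{-1}nmJ\ge(1-O(\varepsilon))\,\frac{4\kappa V}{eL}.$$

Suppose instead that $np>\varepsilon$. Some score reaches $b/4$ with probability at least $1-e^{-\varepsilon}$. By Lemma 4(b), every positive score satisfies $S_i\le2\theta_i$, except with probability at most $nm=o(1)$. So a project with mean at least $b/8$ is implemented with probability at least $1-e^{-\varepsilon}-2\varepsilon^2-nm$. By (1), the value is at least
$$e^{-2}\,\frac b8\,\big(1-e^{-\varepsilon}-2\varepsilon^2-2nm\big)\ge\frac{\varepsilon VL^{-1/4}}{16e^2},$$
which again exceeds $4\kappa V/L$. Accounting for the branching and the pilot as in Step 4, and letting $\varepsilon\downarrow0$, proves the lower bound on $\rho_{\rm date}$. □
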